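# A short proof of the stability theorems for perturbed abstract inequality systems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $F(x)+E(x)\in K$ near a solution $x_0$ of the unperturbed system, where the convex cone $K$ need not be closed and the linearized convex process $T$ at $x_0$ need not be surjective. It is assumed that $T^{-1}$ is normed, and that the range of $T$ meets the strong recession cone of $K$ and contains the ranges of the nearby derivatives of $F$. For $C^2$ perturbations compatible with this range, Li and Ng proved that the solution map is lower semicontinuous and, under an interiority or a range condition, Lipschitz-like. They assumed a reflexive domain space and a weak $\gamma$-condition on $F$. We give a short self-contained proof of their theorems, with the same explicit constants, in which one linearization serves for all perturbations and all starting points. Reflexivity is not needed. Except in the estimates that involve $\gamma$, it suffices that $F$ be of class $C^1$.

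**Key words.** abstract inequality, convex process, error bound, lower semicontinuity, Lipschitz-like continuity

**AMS subject classifications.** 90C31, 90C48, 49K40

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $K\subseteq Y$ be a nonempty convex set with $tK\subseteq K$ for all $t>0$. We study the abstract inequality
$$F(x)\in K \tag{1.1}$$
and its perturbations
$$F(x)+E(x)\in K, \tag{1.2}$$
where $F$ and $E$ map a ball about $x_0\in X$ into $Y$. Their solution sets in this ball are denoted by $S$ and $\mathcal S(E)$. As $K$ need not be closed, (1.1) covers finite and infinite systems that mix equations, inequalities and strict inequalities. The question is whether $\mathcal S(\cdot)$ is lower semicontinuous at $(0,x_0)$, or Lipschitz-like there in the sense of Aubin [1].

The known answers are expressed through the convex process $Td:=F'(x_0)d-\overline K$. The following lines of work are the closest to ours.

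- *The surjective case.* For closed $K$ and surjective $T$, stability is Robinson's theorem [13]. It extends the theorems of Lyusternik [10] and Graves [5] for equations; see also [3].
- *Error bounds.* Estimates of $\mathrm d(x_0,S)$ at an approximate solution $x_0$ were given by Dedieu [2] and by Li and Ng [7, 8]. Robinson's extension of Newton's method [11] is analyzed under majorant conditions in [4, 8]. Wang, Ye, Guu and Li [14] derive error bounds from the simple extended Newton method under a center-Lipschitz condition.
- *Stability without surjectivity or closedness.* Li and Ng [9] proved lower semicontinuity (their Theorem 4.7), a Lipschitz estimate with explicit constants (Theorem 4.10), and the Lipschitz-like property with a bound on its modulus (Theorem 4.12). They assume that $X$ is reflexive and that $F$ satisfies a weak $\gamma$-condition.

Our purpose is to give a simpler proof of these three theorems, which appear below as Theorems 4.4, 4.5 and 4.6. We keep the assumptions of [9] that $T^{-1}$ is normed and that the range of $T$ meets the strong recession cone of $K$. We also keep its classes of perturbations and its interiority and range conditions. Reflexivity is dropped. In Theorems 4.4 and 4.6 the weak $\gamma$-condition is replaced by one of its consequences: $F$ is $C^1$ and its derivatives take values in the range of $T$.

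The proof in [9] is the only one we know in this generality. It starts from the convergence theorem of [8] for the extended Newton method. To compare $\mathcal S(E_1)$ with $\mathcal S(E_2)$, it forms a new convex process for $F+E_2$ at each point of $\mathcal S(E_1)$. It then controls that process by a perturbation lemma and transfers the $\gamma$-condition to the new process and center. The interior case also uses a linear regularity theorem for two convex sets.

None of these steps is needed if all residuals are measured by the single sublinear function $p(y):=\mathrm d(0,T^{-1}y)$. The argument then has three parts.

1. The largest subspace in the range of $T$ is closed, so $p$ satisfies a mean value inequality there (Lemma 2.1).
2. A telescoping sum shows that the iteration with the fixed operator $F'(x_0)$ converges for the perturbed maps, from any nearby point of small residual (Theorem 3.1).
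3. Sublinearity of $p$ bounds the residual for $E_2$ at a solution for $E_1$ (Lemma 4.2).

The tools are classical. Iteration with a frozen derivative goes back to [5, 10], and its majorant analysis to Kantorovich [6]. For error bounds of abstract inequalities the simple Newton method is used in [14], and we claim no novelty for the iteration itself. The translation that deals with a nonclosed cone is taken from the proof of [9, Theorem 3.3]. Our contribution is to show that, with the operator frozen once for the whole family (1.2), these tools give the stability theorems directly. The proofs use only elementary calculus in Banach spaces.

## 2. Preliminaries

We write $\mathbb B(x,r)$ for an open ball and $\overline{\mathbb B}$ for the closed unit ball, and we agree that $1/0=+\infty$ and $0\cdot\infty=0$. Fix $\Lambda\in(0,+\infty]$ and $F\in C^1(\mathbb B(x_0,\Lambda),Y)$, and put
$$A:=F'(x_0),\qquad C:=\overline K,\qquad W:=AX-C,\qquad L:=W\cap(-W).$$
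Thus $W$ is the range of $T$. It is a convex cone containing $AX$ and $-C$, and $L$ is the largest linear subspace in $W$. Define
$$p(y):=\inf\{\|d\|:\ Ad-y\in C\},\qquad \kappa:=\sup\{p(y):\ y\in W,\ \|y\|\le1\}.$$
In the notation of [9], $p(y)=\|T_{x_0}^{-1}y\|$ and $\kappa=\|T_{x_0}^{-1}\|_{\rm d}$. We assume throughout that $\kappa<+\infty$.

The function $p$ is finite exactly on $W$. Since $C$ is a closed convex cone, $p$ is positively homogeneous and subadditive, and
$$p(y)=0\iff -y\in C,\qquad\qquad p(y)\le\kappa\|y\|\quad(y\in W). \tag{2.1}$$
For a bounded linear operator $B:X\to Y$, set $|B|:=\sup_{\|u\|\le1}p(Bu)$; this is $\|T_{x_0}^{-1}B\|$ in [9]. The function $|\cdot|$ is subadditive, and $p(\pm Bu)\le|B|\,\|u\|$. Since $BX$ is a subspace,
$$|B|<+\infty\iff BX\subseteq W\iff BX\subseteq L,\quad\text{and then}\quad |B|\le\kappa\|B\|. \tag{2.2}$$

The next lemma takes the place of reflexivity (compare [4, Lemma 5]). Its first part is the series argument familiar from the open mapping theorem; see [12] for convex processes.

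**Lemma 2.1.** *The subspace $L$ is closed. If $f:[0,1]\to L$ is continuous, then*
$$\int_0^1f(t)\,dt\in L\qquad\text{and}\qquad p\Big(\int_0^1f(t)\,dt\Big)\le\int_0^1p(f(t))\,dt.$$

*Proof.* Write $y\in\overline L$ as $\sum y_n$ with $y_n\in L$ and $\sum\|y_n\|<\infty$. Choose $d_n$ with $Ad_n-y_n\in C$ and $\|d_n\|\le\kappa\|y_n\|+2^{-n}$. Then $d:=\sum d_n$ exists and $Ad-y\in C$, so $y\in W$. The same applies to $-y$, and hence $y\in L$.

By subadditivity and (2.1), $p$ is $\kappa$-Lipschitz on $L$. The remaining assertions therefore follow by passing to the limit in Riemann sums. ∎

The following condition, used in [8, 9], extends the $\gamma$-condition of [15].

**Definition 2.2.** Let $\gamma\ge0$ and $\gamma r\le1$. A map $G\in C^2(\mathbb B(x_0,r),Y)$ satisfies the *weak $\gamma$-condition* on $\mathbb B(x_0,r)$ if
$$p(G''(x)(u,v))\le\frac{2\gamma\|u\|\|v\|}{(1-\gamma\|x-x_0\|)^3}\qquad\text{for all }x\in\mathbb B(x_0,r),\ u,v\in X.$$

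**Lemma 2.3.** *Let $G$ satisfy the weak $\gamma$-condition on $\mathbb B(x_0,r)$. Then*
$$|G'(x)-G'(x_0)|\le(1-\gamma\|x-x_0\|)^{-2}-1\qquad\text{for all }x\in\mathbb B(x_0,r). \tag{2.3}$$
*If $E$ satisfies the weak $\epsilon$-condition on the same ball and $(\gamma+\epsilon)r\le1$, then $G+E$ satisfies the weak $(\gamma+\epsilon)$-condition there.*

*Proof.* The values of $G''(x)$ lie in $W$, and hence in $L$ by bilinearity. Applying Lemma 2.1 to $f(t):=G''(x_0+t(x-x_0))(x-x_0,u)$ gives (2.3). The last assertion follows from the subadditivity of $p$, after replacing $\gamma$ and $\epsilon$ by $\gamma+\epsilon$ in the denominators. ∎

## 3. Error bounds for approximate solutions

The strong recession cone of $K$ is $\operatorname{srec}K:=\{c\in Y:\ c+C\subseteq K\}$. For the rest of the paper we assume that
$$\kappa<+\infty,\qquad \operatorname{srec}K\cap W\ne\emptyset,\qquad F'(x)X\subseteq W\quad\text{for all }x\in\mathbb B(x_0,\Lambda). \tag{3.1}$$

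*Remark* 3.1. The hypotheses (3.1) and (3.14) of [9] imply ours. They contain the first two conditions, and their weak $\gamma$-condition on $F$ gives the third by (2.2) and (2.3).

All solutions in this paper are produced by the following theorem. Note that $A$ is not required to be a derivative of $G$ at any point.

**Theorem 3.1.** *Let $a\in X$, $0<\rho<+\infty$ and $G\in C^1(\mathbb B(a,\rho),Y)$. Let $\omega:[0,\rho)\to[0,+\infty)$ be nondecreasing, and suppose that*
$$|G'(x)-A|\le\omega(\|x-a\|)\ \text{ on }\mathbb B(a,\rho),\qquad p(-G(a))+\int_0^\rho\omega<\rho. \tag{3.2}$$
*Then $G(z)\in K$ for some $z\in\mathbb B(a,\rho)$.*

*Proof.* Define $\alpha>0$ by $3\alpha:=\rho-p(-G(a))-\int_0^\rho\omega$. The set $\operatorname{srec}K\cap W$ is invariant under positive scaling, so it contains a point $c$ with $p(c)\le\alpha$. Put $H:=G-c$. Then $p(-H(a))\le p(-G(a))+\alpha$, and it suffices to solve $H(z)\in C$.

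We construct $d_0,d_1,\dots$ such that, with $z_k:=a+\sum_{j<k}d_j$ and $s_k:=\sum_{j<k}\|d_j\|$,
$$H(z_k)+Ad_k\in C,\qquad \|d_k\|\le p(-H(z_k))+2^{-k-1}\alpha, \tag{3.3}$$
$$s_{k+1}\le\rho-\alpha,\qquad p(-H(z_{k+1}))\le\int_{s_k}^{s_{k+1}}\omega. \tag{3.4}$$
Let $k\ge0$, and suppose that these hold for all smaller indices. Then $p(-H(z_k))$ is finite, so some $d_k$ satisfies (3.3). Adding the bounds for $\|d_0\|,\dots,\|d_k\|$, we get
$$s_{k+1}\le p(-H(a))+\int_0^{s_k}\omega+\alpha\le\rho-\alpha.$$
In particular, the segment $[z_k,z_{k+1}]$ lies in $\mathbb B(a,\rho)$, and
$$-H(z_{k+1})=-\big(H(z_k)+Ad_k\big)+\int_0^1\big(A-G'(z_k+td_k)\big)d_k\,dt.$$
The function $p$ vanishes at the first term on the right. The integrand lies in $L$ by (2.2), and its $p$-value is at most $\omega(s_k+t\|d_k\|)\|d_k\|$. Lemma 2.1 now gives (3.4), which completes the induction.

Since $\sum\|d_k\|\le\rho-\alpha$, the points $z_k$ converge to some $z\in\mathbb B(a,\rho)$, and $H(z)=\lim\,(H(z_k)+Ad_k)\in C$. ∎

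For constant $\omega$ this is all that Theorems 4.4 and 4.6 require. To obtain explicit constants under the $\gamma$-condition, we evaluate the integral in (3.2). Write
$$\beta(\tau):=\frac{\tau-1}{\tau(2\tau-1)}\qquad(\tau>1).$$

**Theorem 3.2.** *Let $G$ satisfy the weak $\gamma$-condition on $\mathbb B(x_0,r_1)$, and let $r\ge0$ be such that*
$$b:=1-\gamma r>0,\qquad D:=2-|G'(x_0)-A|-b^{-2}>0.$$
*Let $\tau>1$, $0<\eta<+\infty$ and $\rho:=\tau\eta/D$, and suppose that*
$$r+\rho\le r_1,\qquad \gamma\eta<D^2b^3\beta(\tau). \tag{3.5}$$
*If $\|a-x_0\|\le r$ and $p(-G(a))\le\eta$, then $G(z)\in K$ for some $z\in\mathbb B(a,\rho)$.*

*Proof.* Put $u:=\gamma\rho/(Db^3)$. By (3.5), $u<(\tau-1)/(2\tau-1)<1$, so $u/(1-u)<1-1/\tau$. Also $\gamma\rho/b\le u$, because $b,D\le1$. By (2.3), the first condition in (3.2) holds with
$$\omega(t):=1-D+(b-\gamma t)^{-2}-b^{-2}.$$
The second holds because
$$\int_0^\rho\omega=(1-D)\rho+\frac{\gamma\rho^2}{b^2(b-\gamma\rho)}\le(1-D)\rho+\frac{D\rho u}{1-u}<\rho-\frac{D\rho}{\tau}=\rho-\eta.$$
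Thus Theorem 3.1 applies. ∎

We also recover the principal estimate of [9, Theorem 3.3], although it is not used below.

**Corollary 3.3.** *Let $F$ satisfy the weak $\gamma$-condition on $\mathbb B(x_0,\Lambda)$, and suppose that $\xi:=p(-F(x_0))<+\infty$ and $\gamma\xi<3-2\sqrt2$. Let $r^*$ be the least zero of $q(t):=2\gamma t^2-(1+\gamma\xi)t+\xi$, and suppose that $r^*<\Lambda$. Then $\mathrm d(x_0,S)\le r^*$. Moreover, $r^*\le\tau\xi$ whenever $\gamma\xi\le\beta(\tau)$.*

*Proof.* For $G=F$, $a=x_0$ and $\omega(t)=(1-\gamma t)^{-2}-1$, the second condition in (3.2) reads $q(\rho)<0$. As $r^*$ is a simple zero, this holds for all $\rho$ slightly larger than $r^*$. The last assertion follows from $q(\tau\xi)=\xi\tau(2\tau-1)(\gamma\xi-\beta(\tau))\le0$. ∎

## 4. Perturbations and stability

The notions and the perturbation classes below are those of [9].

**Definition 4.1.** Let $\mathcal Z$ be a set of perturbations containing $0$, with distances measured by a seminorm $\|\cdot\|$, and let $x_0\in S$. The map $\mathcal S:\mathcal Z\rightrightarrows X$ is

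(a) *lower semicontinuous* at $(0,x_0)$ if $\mathrm d(x_0,\mathcal S(E))\to0$ as $\|E\|\to0$ in $\mathcal Z$;

(b) *Lipschitz-like* around $(0,x_0)$ with modulus $\ell$ if there are neighborhoods $U$ of $0$ in $\mathcal Z$ and $V$ of $x_0$ such that
$$\mathcal S(E_1)\cap V\subseteq\mathcal S(E_2)+\ell\|E_1-E_2\|\,\overline{\mathbb B}\qquad\text{for all }E_1,E_2\in U.$$

The infimum of such $\ell$ is denoted by $\operatorname{lip}_{\mathcal Z}\mathcal S(0,x_0)$.

For $R\in(0,\Lambda]$ and $E\in C^2(\mathbb B(x_0,\Lambda),Y)$, put
$$|||E|||_R:=\sup_{x\in\mathbb B(x_0,R)}\|E(x)\|,\qquad \|E\|_R:=\max\Big\{\|E(x_0)\|,\ \|E'(x_0)\|,\ \sup_{x\in\mathbb B(x_0,R)}\|E''(x)\|\Big\}.$$
Let $\mathcal H^2=\mathcal H^2(x_0;R)$ consist of those $E$ for which $E'(x_0)$ and all $E''(x)$, $x\in\mathbb B(x_0,R)$, take their values in $W$. Let
$$\mathcal H_0^2:=\{E\in\mathcal H^2:\ -E(x_0)\in W\}.$$
Both classes carry $\|\cdot\|_R$. These values of $E'(x_0)$ and $E''(x)$ in fact lie in $L$, so Lemma 2.1 gives
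$$E'(x)X\subseteq L\qquad\text{for all }E\in\mathcal H^2,\ x\in\mathbb B(x_0,R). \tag{4.1}$$
By Taylor's formula, if $\|x-x_0\|\le s<\min\{R,1\}$, then
$$\|E(x)\|\le(1+2s)\|E\|_R,\qquad \|E'(x)\|\le2\|E\|_R. \tag{4.2}$$

We first bound the residual of one system at a solution of another. Part (ii) is the usual argument showing that a locally bounded convex function is locally Lipschitz.

**Lemma 4.2.** *Let $0<r\le\Lambda$, $E_1,E_2\in C^1(\mathbb B(x_0,\Lambda),Y)$ and $a\in\mathbb B(x_0,r)\cap\mathcal S(E_1)$. The estimate*
$$p\big(-(F+E_2)(a)\big)\le\nu\kappa\|E_1(a)-E_2(a)\| \tag{4.3}$$
*holds in each of the following cases.*

(i) *$\nu=1$, $E_1(x_0)-E_2(x_0)\in W$, and $E_i'(x)X\subseteq W$ for $i=1,2$ and all $x\in\mathbb B(x_0,r)$.*

(ii) *$\mathbb B(-F(x_0),\sigma)\subseteq W$ for some $\sigma>0$, $\nu>1+\|F(x_0)\|/\sigma$, and $\|a-x_0\|$, $\|E_1(a)\|$, $\|E_2(a)\|$ are less than a number $\delta_0>0$ that depends only on $F,\sigma,\nu$.*

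*Proof.* Put $y_i:=(F+E_i)(a)$ and $h:=y_1-y_2=E_1(a)-E_2(a)$. Since $y_1\in K$, we have $p(-y_1)=0$. We may therefore assume that $h\ne0$.

(i) Integrating $(E_1-E_2)'$ along $[x_0,a]$ and using Lemma 2.1, we get $h\in W+L=W$. Hence $p(-y_2)\le p(-y_1)+p(h)\le\kappa\|h\|$.

(ii) Choose $\sigma'\in(0,\sigma)$ with $1+\|F(x_0)\|/\sigma'<\nu$. By continuity of $F$, a sufficiently small $\delta_0$ ensures that
$$\|y_1-F(x_0)\|<\sigma-\sigma',\qquad 1+\|y_1\|/\sigma'\le\nu,\qquad \|h\|\le\sigma'.$$
Put $t:=\|h\|/\sigma'\in(0,1]$ and $w:=-y_1+h/t$. Then $w\in\mathbb B(-F(x_0),\sigma)\subseteq W$ and $-y_2=(1-t)(-y_1)+tw$. Hence
$$p(-y_2)\le t\kappa\|w\|\le t\kappa(\|y_1\|+\sigma')\le\nu\kappa\|h\|.\qquad∎$$

Next we show that the residual bounds the distance to the solution set, uniformly in the perturbation.

**Proposition 4.3.** *Let $R\in(0,\Lambda]$ and $\tau>1$. There is $\delta>0$ such that*
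$$\mathrm d(a,\mathcal S(E))\le\tau\,p\big(-(F+E)(a)\big)$$
*whenever $E\in\mathcal H^2$ and each of $\|E\|_R$, $\|a-x_0\|$ and $p(-(F+E)(a))$ is less than $\delta$.*

*Proof.* Put $\theta:=1-1/\tau$. Choose $s\in(0,\min\{R,1\})$ and $\delta>0$ such that $(1+\tau)\delta\le s$ and
$$\kappa\big(\|F'(x)-A\|+2\delta\big)\le\theta\qquad\text{on }\mathbb B(x_0,s).$$
Let $G:=F+E$ and $\eta:=p(-G(a))$. By (3.1), (4.1), (2.2) and (4.2), we have $|G'(x)-A|\le\theta$ on $\mathbb B(x_0,s)$. For every $\rho\in(\tau\eta,\tau\delta)$, we have $\mathbb B(a,\rho)\subseteq\mathbb B(x_0,s)$ and $\eta+\theta\rho<\rho$. Apply Theorem 3.1 with $\omega\equiv\theta$, and let $\rho\downarrow\tau\eta$. ∎

### 4.1. Lower semicontinuity

By Remark 3.1, the following theorem contains [9, Theorem 4.7].

**Theorem 4.4.** *Assume (3.1), and let $x_0\in S$ and $R\in(0,\Lambda]$.*

(i) *The map $\mathcal S:\mathcal H_0^2\rightrightarrows X$ is lower semicontinuous at $(0,x_0)$.*

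(ii) *If $-F(x_0)\in\operatorname{int}W$, then so is $\mathcal S:\mathcal H^2\rightrightarrows X$.*

*Proof.* Apply the corresponding part of Lemma 4.2 with $r=R$, $E_1=0$, $E_2=E$ and $a=x_0$, using (4.1) in case (i). For a fixed $\nu$ and all small $\|E\|_R$, it gives $p(-(F+E)(x_0))\le\nu\kappa\|E\|_R$. Proposition 4.3 with $\tau=2$ then gives $\mathrm d(x_0,\mathcal S(E))\le2\nu\kappa\|E\|_R$ for all small $\|E\|_R$. ∎

### 4.2. Lipschitz-like continuity

We begin with the estimate that has explicit constants. It contains [9, Theorem 4.10], where it is also assumed that $F(x_0)\in C$ and $\tau\le(2+\sqrt2)/2$.

**Theorem 4.5.** *Assume (3.1), and let $F$ satisfy the weak $\gamma$-condition on $\mathbb B(x_0,\Lambda)$, where $\Lambda=\frac{2-\sqrt2}{2\gamma}$. Let $\epsilon\ge0$, $g:=\gamma+\epsilon$, $r_1:=\frac{2-\sqrt2}{2g}$ and $0<r<\frac{2-\sqrt3}{2g}$. Consider pairs $E_1,E_2\in C^2(\mathbb B(x_0,\Lambda),Y)$ such that, for $i=1,2$,*
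$$|E_i'(x_0)|<\tfrac16\quad\text{and}\quad E_i\text{ satisfies the weak }\epsilon\text{-condition on }\mathbb B(x_0,r_1), \tag{4.4}$$
*and consider the inclusion*
$$\mathbb B(x_0,\delta)\cap\mathcal S(E_1)\subseteq\mathcal S(E_2)+\frac{\mu\kappa\,|||E_1-E_2|||_r}{2-|E_2'(x_0)|-(1-gr)^{-2}}\,\overline{\mathbb B}. \tag{4.5}$$

(i) *If $-F(x_0)\in\operatorname{int}W$, there are $\delta\in(0,r]$ and $\mu>0$ such that (4.5) holds for all such pairs with $|||E_1|||_r,|||E_2|||_r<\delta$.*

(ii) *If $\tau>1$, then (4.5) holds with $\delta=r$ and $\mu=\tau$ for all such pairs with*
$$E_1(x_0)-E_2(x_0)\in W\qquad\text{and}\qquad\kappa\,|||E_i|||_r<\frac{\beta(\tau)}{8\sqrt3\,g}\quad(i=1,2).$$

*Proof.* By Lemma 2.3, $G:=F+E_2$ satisfies the weak $g$-condition on $\mathbb B(x_0,r_1)$. Put $b:=1-gr$, and let $D$ be the denominator in (4.5). Then $b>\sqrt3/2$ and $D>2-\frac16-\frac43=\frac12$.

Let $\tau>1$ and $a\in\mathbb B(x_0,r)\cap\mathcal S(E_1)$. Suppose that (4.3) holds and that $\eta:=\nu\kappa\|E_1(a)-E_2(a)\|$ satisfies
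$$g\eta<\frac{\beta(\tau)}{4\sqrt3}. \tag{4.6}$$
We claim that $a\in\mathcal S(E_2)+\rho\,\overline{\mathbb B}$, where $\rho:=\tau\eta/D$.

If $\eta>0$, this is Theorem 3.2 with $g$ in place of $\gamma$. Indeed, $\tau\beta(\tau)<\frac12$ gives $g\rho<\frac1{4\sqrt3}$, so (3.5) follows from (4.6) and
$$g(r+\rho)<\frac{2-\sqrt3}2+\frac1{4\sqrt3}<\frac{2-\sqrt2}2,\qquad D^2b^3>\frac{3\sqrt3}{32}>\frac1{4\sqrt3}.$$
If $\eta=0$, then $E_1(a)=E_2(a)$ or $\kappa=0$. In the first case $a\in\mathcal S(E_2)$. In the second, take $c\in\operatorname{srec}K\cap W$. By (2.1) and (4.3), both $-c$ and $G(a)$ lie in $C$, so $G(a)\in c+C\subseteq K$. The claim is proved.

(i) Take $\nu$ and $\delta_0$ from Lemma 4.2(ii), and put $\tau:=2$. Choose $\delta\in(0,\min\{r,\delta_0\}]$ with $2g\nu\kappa\delta<\beta(2)/(4\sqrt3)$. Then (4.3) and (4.6) hold for every $a\in\mathbb B(x_0,\delta)\cap\mathcal S(E_1)$, and the claim gives (4.5) with $\mu=2\nu$.

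(ii) By (4.4) and (2.3), $|E_i'(x)|<+\infty$ on $\mathbb B(x_0,r)$. Hence (2.2) and Lemma 4.2(i) give (4.3) with $\nu=1$. The assumed bounds on $|||E_i|||_r$ give (4.6), and the claim applies. ∎

The next theorem contains [9, Theorem 4.12] and adds an explicit bound in part (i). Its proof uses neither Theorem 3.2 nor Theorem 4.5.

**Theorem 4.6.** *Assume (3.1), and let $x_0\in S$ and $R\in(0,\Lambda]$.*

(i) *Suppose that $-F(x_0)\in\operatorname{int}W$, say $\mathbb B(-F(x_0),\sigma)\subseteq W$ with $\sigma>0$. Then $\mathcal S:\mathcal H^2\rightrightarrows X$ is Lipschitz-like around $(0,x_0)$, and*
$$\operatorname{lip}_{\mathcal H^2}\mathcal S(0,x_0)\le\kappa\big(1+\|F(x_0)\|/\sigma\big).$$

(ii) *Suppose that $K-F(x_0)\subseteq W$. Then $\mathcal S:\mathcal H_0^2\rightrightarrows X$ is Lipschitz-like around $(0,x_0)$, and*
$$\operatorname{lip}_{\mathcal H_0^2}\mathcal S(0,x_0)\le\kappa.$$

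*Proof.* In case (i), fix any $\nu>1+\|F(x_0)\|/\sigma$.

In case (ii), put $\nu:=1$. Since $F(x_0)\in K$, we have $K+F(x_0)\subseteq K$, so $K\subseteq K-F(x_0)\subseteq W$. As also $-K\subseteq W$ and $L$ is closed, we get $C\subseteq L$, and thus $W=L$. Hence $E_1(x_0)-E_2(x_0)\in W$ for all $E_1,E_2\in\mathcal H_0^2$.

Fix $\tau>1$ and $s\in(0,\min\{R,1\})$. Let $E_1,E_2$ belong to the class in question, and let $a\in\mathcal S(E_1)\cap\mathbb B(x_0,s)$. Suppose that $\|E_1\|_R$, $\|E_2\|_R$ and $\|a-x_0\|$ are sufficiently small. By (4.1) and (4.2), Lemma 4.2 gives (4.3), and the right-hand side of (4.3) is less than the $\delta$ of Proposition 4.3. Therefore
$$\mathrm d(a,\mathcal S(E_2))\le\tau\nu\kappa\|E_1(a)-E_2(a)\|\le\tau\nu\kappa(1+2s)\|E_1-E_2\|_R.$$
If $\|E_1-E_2\|_R=0$, then $E_1(a)=E_2(a)$ and $a\in\mathcal S(E_2)$. Thus the inclusion in Definition 4.1(b) holds for every $\ell>\tau\nu\kappa(1+2s)$. Finally let $\tau\downarrow1$, $s\downarrow0$ and, in case (i), $\nu\downarrow1+\|F(x_0)\|/\sigma$. ∎

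*Remark* 4.1. If $K$ is closed, then $0\in\operatorname{srec}K\cap W$. If $T$ is surjective, then $W=Y$, so every $C^2$ perturbation lies in $\mathcal H_0^2$ and the hypothesis of Theorem 4.6(ii) holds. These two observations give [9, Corollaries 4.8, 4.13 and 4.14].

The following example lies outside the scope of [9], since $X$ is not reflexive and $F$ is not $C^2$.

*Example* 4.1. Let $X:=l^\infty$ and $Y:=l^\infty\times\mathbb R$ with the maximum norm. Take $x_0:=0$ and
$$K:=\{(y,t):\ y_n>0\text{ for all }n,\ t\ge0\},\qquad F(x):=\Big(\big(\tfrac1n+x_n+|x_{n+1}|^{3/2}\big)_{n\ge1},\ 1\Big).$$
The map $F$ is $C^1$, because $t\mapsto|t|^{3/2}$ has a uniformly continuous derivative. We have $Au=(u,0)$ and $W=l^\infty\times(-\infty,0]$, so $T$ is not surjective. On $W$, $p(y,t)=\sup_n\max\{y_n,0\}$, and hence $\kappa=1$.

Every $F'(x)$ takes its values in $l^\infty\times\{0\}$, and $((1,1,\dots),0)\in\operatorname{srec}K\cap W$. Thus (3.1) holds. Moreover, $F(0)\in K$, $\|F(0)\|=1$ and $\mathbb B(-F(0),1)\subseteq W$. By Theorem 4.6(i), $\mathcal S:\mathcal H^2\rightrightarrows X$ is Lipschitz-like around $(0,0)$, with $\operatorname{lip}_{\mathcal H^2}\mathcal S(0,0)\le2$.

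## References

[1] J. P. Aubin, *Lipschitz behavior of solutions to convex minimization problems*, Math. Oper. Res., 9 (1984), pp. 87–111.

[2] J.-P. Dedieu, *Approximate solutions of analytic inequality systems*, SIAM J. Optim., 11 (2000), pp. 411–425.

[3] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[4] O. P. Ferreira, *A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition*, arXiv:1403.2462, 2014.

[5] L. M. Graves, *Some mapping theorems*, Duke Math. J., 17 (1950), pp. 111–114.

[6] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, 2nd ed., Pergamon Press, Oxford, 1982.

[7] C. Li and K. F. Ng, *Approximate solutions for abstract inequality systems*, SIAM J. Optim., 23 (2013), pp. 1237–1256.

[8] C. Li and K. F. Ng, *Extended Newton methods for conic inequalities: Approximate solutions and the extended Smale α-theory*, J. Math. Anal. Appl., 440 (2016), pp. 636–660.

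[9] C. Li and K. F. Ng, *Quantitative analysis for perturbed abstract inequality systems in Banach spaces*, SIAM J. Optim., 28 (2018), pp. 2872–2901.

[10] L. A. Lyusternik, *On the conditional extrema of functionals*, Mat. Sb., 41 (1934), pp. 390–401.

[11] S. M. Robinson, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math., 19 (1972), pp. 341–347.

[12] S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc., 174 (1972), pp. 127–140.

[13] S. M. Robinson, *Stability theory for systems of inequalities. Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[14] J. Wang, M. Ye, S.-M. Guu, and C. Li, *Error bounds for approximate solutions of abstract inequality systems and infinite systems of inequalities on Banach spaces*, Set-Valued Var. Anal., 30 (2022).

[15] X. H. Wang and D. F. Han, *Criterion α and Newton's method*, Chinese J. Numer. Appl. Math., 19 (1997), pp. 96–105.
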